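\documentclass[onecolumn,pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\epsilon}
\newcommand{\D}{\hat\Delta}
\newcommand{\vv}{\hat v}
\newcommand{\avg}[1]{\left\langle{#1}\right\rangle}
\newcommand{\Ent}{{\rm Ent}}

\begin{document}

\title{Sharp Asymptotics for the Probability of a Transitive Majority\\ in an Infinite Random Population}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider pairwise majority voting on $S$ alternatives by $N$ agents with independent uniformly random rankings, the limit $N\to\infty$ being taken first. The probability $P(S)$ of a transitive outcome is known to be $\exp[-\Theta(S^{5/3})]$. We prove an explicit five-term expansion of $\log P(S)$ with error $O(S^{1/3})$. It begins with $-c_0S^{5/3}+\frac23S\log S$, where $c_0\approx0.381$. We then turn to the conformist population of Raffaelli and Marsili, with transitive votes, at fixed inverse temperature $\beta>0$ and conformism $\e$. If $\e<2/3$ and $S$ is large, there is no polarization, and the interaction multiplies $P(S)$ by $\exp[\gamma S^{2/3}+O(1)]$ with an explicit $\gamma$. If $\e>2/3$ the population is polarized for large $S$, and if $\beta(3\e-2)\ge\log9$ the majority is transitive with probability one for every $S$. When intransitive votes are allowed, $\e<1$ and the interaction is weak enough, $c_0$ is replaced by an explicit larger constant.
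\end{abstract}

\maketitle

\section{Introduction}

A group which has to order $S$ alternatives can put each pair of them to a majority vote. As Condorcet noticed \cite{Cond}, the answers need not fit into a ranking, even when every voter has one, and Arrow's theorem \cite{Arrow} shows that the difficulty is not peculiar to majority rule. It is then natural to ask how often it occurs. The usual benchmark is a population of $N\to\infty$ agents with independent uniformly random rankings. The probability $P(S)$ that its majority is transitive was found by Guilbaud for $S=3$ \cite{Guilbaud}, and has been evaluated for other small values of $S$ \cite{Gehrlein}.

Raffaelli and Marsili \cite{RM} wrote $P(S)$ as a Gaussian integral in dimension $S(S-1)/2$ and estimated it by Monte Carlo. They also introduced a random field model in which agents, at inverse temperature $\beta$, give weight $\e$ to agreement with the majority and weight $1-\e$ to their own ranking. From a partly numerical analysis they concluded that conformism favors a transitive outcome, that for $\e>2/3$ such an outcome becomes certain at large $S$, and that the advantage can be lost if agents may cast intransitive votes.

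Rigorous results came later. Mossel \cite{Mossel} proved that $P(S)=\exp[-\Theta(S^{5/3})]$ (see also Ref.~\cite{Survey}). To our knowledge this is the best published estimate, and it leaves the constant in the exponent undetermined. Koehler and Mossel \cite{KM} studied the interacting model without the random field, i.e.\ at $\e=1$. They computed the probability of a transitive majority for $S=3$ away from the critical point. For general $S$ they placed the transition between $\beta=1/(S-1)$ and $\beta=3/(S+1)$, and pointed to the large $S$ limit as an open direction.

Our first aim is to evaluate the integral of Ref.~\cite{RM} for large $S$. We prove that
\begin{equation}
\log P(S)=-c_0S^{5/3}+\tfrac23S\log S+c_1S-c_2S^{2/3}-c_3S^{1/3}\log S+O(S^{1/3}),
\label{intro}
\end{equation}
with all constants explicit. In particular $c_0=\frac3{10}\left(-3\int_0^\infty\log\Phi\right)^{2/3}$, where $\Phi$ is the standard normal distribution function. We start, as Mossel does, by writing each margin as a difference of Gaussian scores plus independent noise. The scores then form a one-dimensional gas, and the key observation is that its equilibrium density is proportional to the mean exit time of a random walk from an interval. We expand that time through the overshoot of the walk, in the manner of Siegmund \cite{Siegmund} (for boundary layers in related particle systems see Ref.~\cite{Meurs}). Fluctuations are controlled by Talagrand's transport inequality \cite{Talagrand}, used in the dual way of Bobkov and G\"otze \cite{BG}.

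Our second aim is to treat the interacting population, random field included, at fixed $\beta>0$ and $\e$. For transitive votes we show that the threshold for polarization at large $S$ is $\e=2/3$ at every temperature. Below the threshold, conformism multiplies $P(S)$ by $\exp[\gamma S^{2/3}+O(1)]$, so that it first appears in the fourth term of Eq.~(\ref{intro}). Above it, under the further condition $\beta(3\e-2)\ge\log9$, the majority is transitive with probability one for all $S$.

Last, we allow intransitive votes. For $\e<1$, and under an explicit condition which keeps the population unpolarized, this already changes the leading term of Eq.~(\ref{intro}) for the worse.

\section{Non-interacting population}
\label{free}

We keep the notation of Ref.~\cite{RM}. A ranking of $S\ge3$ alternatives is an antisymmetric matrix $\D$, with $\Delta^{ab}=+1$ if $a$ is above $b$, and ${\cal R}$ is the set of the $S!$ rankings. We write $\hat r\cdot\hat q=\sum_{a<b}r^{ab}q^{ab}$ and $|\hat r|^2=\hat r\cdot\hat r$. The rankings $\D_1,\dots,\D_N$ are independent and uniform on ${\cal R}$, and $N$ is odd. Then $P(S)$ is the limit, as $N\to\infty$, of the probability that the signs of $N^{-1/2}\sum_i\D_i$ form a ranking.

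Every covariance matrix $\Sigma^{ab,cd}$ in this paper is invariant under relabelling of the alternatives. Exchanging $a$ and $b$ shows that it vanishes on disjoint pairs, so it is determined by $\Sigma_0=\Sigma^{ab,ab}$ and $\Sigma_1=\Sigma^{ab,ac}$. Its eigenvalues are \cite{RM,HT}
\begin{equation}
\Sigma_\parallel=\Sigma_0+(S-2)\Sigma_1,\qquad \Sigma_\perp=\Sigma_0-2\Sigma_1,
\label{eig}
\end{equation}
on the matrices of the form $u_a-u_b$ and on their orthogonal complement, respectively. If $\Sigma_\parallel>\Sigma_\perp>0$, a centered Gaussian matrix with covariance $\Sigma$ is distributed as a multiple of $u_a-u_b+\zeta^{ab}$. Here the $u_a$ and the $\zeta^{ab}$, $a<b$, are independent centered Gaussians of variances $1/\omega$ and $1$, with
\begin{equation}
\omega=\frac{S\,\Sigma_\perp}{\Sigma_\parallel-\Sigma_\perp}.
\label{omega}
\end{equation}
Put $V=-\log\Phi$. Conditioning on $u$, the signs of this matrix form a ranking with probability
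\begin{equation}
Q_S(\omega)=S!\left(\frac{\omega}{2\pi}\right)^{S/2}\int_{\mathbb R^S}e^{-F(u)}du,\qquad
F(u)=\frac\omega2|u|^2+\sum_{a<b}V(u_b-u_a).
\label{Q}
\end{equation}
The covariance ${\cal G}^{-1}$ of a uniform ranking has $\Sigma_0=1$ and $\Sigma_1=1/3$, hence eigenvalues $(S+1)/3$ and $1/3$. By the central limit theorem, $P(S)=Q_S(1)$. Other values of $\omega$ will describe interacting voters.

Define
\begin{equation}
\kappa=\int_0^\infty V(t)\,dt,\qquad k_2=\frac1{2\kappa}\int_0^\infty t^2V(t)\,dt,\qquad
k_3=\frac6\pi\int_0^\infty\frac{\log\chi(\xi)+k_2\xi^2}{\xi^4}\,d\xi,
\label{const}
\end{equation}
where $\chi(\xi)=\kappa^{-1}\int_0^\infty V(t)\cos(\xi t)\,dt$. We shall see that $\chi>0$.

\begin{theorem}
\label{main}
As $S\to\infty$, uniformly for $\omega$ in compact subsets of $(0,\infty)$,
\begin{equation}
\log Q_S(\omega)=-c_0\omega^{1/3}S^{5/3}+\tfrac23S\log S+c_1(\omega)S-c_2\omega^{4/3}S^{2/3}-c_3\omega^{2/3}S^{1/3}\log S+O(S^{1/3}),
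\label{expansion}
\end{equation}
where
\[
c_0=\frac3{10}(3\kappa)^{2/3},\quad
c_1(\omega)=\frac{k_2\omega}2-\frac16+\frac14\log\frac\pi2+\frac16\log\frac{\kappa\omega^2}9,\quad
c_2=\frac{k_3}{4(3\kappa)^{1/3}},\quad
c_3=\frac{k_2}{4(3\kappa)^{2/3}}.
\]
In particular Eq.~(\ref{intro}) holds with $c_1=c_1(1)$.
\end{theorem}

Numerically $\kappa\approx0.4775$, $k_2\approx0.297$, $c_0\approx0.381$ and $c_1\approx-0.394$. The proof takes up the rest of this section. The letters $c,C$ denote positive constants independent of $S$, and $f\asymp f'$ means $cf'\le f\le Cf'$.

We need a few facts on $V$. It is decreasing, $V''>0$, and $V''=V'(V'-t)$. So every derivative of $V$ is $V'$ times a polynomial in $t$ and $V'$. Moreover $|V'|\asymp e^{-t^2/2}$ for $t\ge0$, and $|V'|\le C(1+|t|)$ everywhere. Therefore
\begin{equation}
|V^{(k)}(t)|\le Ce^{-t}\qquad(t\in\mathbb R,\ 0\le k\le4),
\label{V1}
\end{equation}
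\begin{equation}
V''(x+s)\ge cV''(x),\quad |V'''(x+s)|\le C(1+x)V''(x)\qquad\Big(x\ge0,\ |s|\le\frac1{1+x}\Big).
\label{V2}
\end{equation}

\subsection{The density of scores}

Let $K(x)=V(|x|)$ and $\alpha=2|V'(0)|=\sqrt{8/\pi}$. Then $p(x)=V''(|x|)/\alpha$ is a symmetric probability density, with variance $4\kappa/\alpha$ and $p'\in L^1$. In the sense of distributions,
\begin{equation}
K''=\alpha(p-\delta_0).
\label{Kpp}
\end{equation}
The Fourier transform $\tilde K(\xi)=2\kappa\chi(\xi)=\alpha[1-\tilde p(\xi)]/\xi^2$ is thus positive, and $K$ is a positive definite kernel.

Let $W$ be the random walk with step density $p$, and $\tau$ its exit time from $[-R,R]$. Set $\rho_R(x)=\E_x\tau/\alpha$, where $x$ is the starting point. This function is even and vanishes for $|x|>R$. The first step of the walk gives
\begin{equation}
\alpha\rho_R=1+\alpha\,p*\rho_R\qquad\hbox{on }[-R,R].
\label{step}
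\end{equation}
The potential $U_R=x^2/2+K*\rho_R$ is even and $C^1$. By Eqs.~(\ref{Kpp}) and (\ref{step}), $U_R''$ is zero on $(-R,R)$ and positive outside. Hence $U_R$ equals a constant $\lambda(R)$ on $[-R,R]$, and $U_R\ge\lambda(R)$ everywhere.

To expand $\rho_R$, start the walk at $0$ and let $Y_s$ be the amount by which it first exceeds the level $s$, so that $Y_s=-s$ for $s<0$. The ladder height $\Lambda=Y_0$ has a density and an exponential moment, because $p$ has. Let $Y$ be independent of the walk, with density ${\rm Prob}(\Lambda>y)/\E\Lambda$ on $y>0$. Put $m_j=\E Y^j$ and $\delta_j(s)=\E Y_s^j-m_j$ for $j\ge1$. We use three classical facts (Ref.~\cite{Feller}, Chaps.~XI, XII and XVIII; Ref.~\cite{Asmussen}, Sec.~VII.2):
\begin{itemize}
\item[(i)] $\delta_j(s)=O(e^{-cs})$ for $s\ge0$ (the renewal theorem with exponential rate);
\item[(ii)] $Y_{s-Y}$ has the law of $Y$ for every $s\ge0$ (stationarity);
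\item[(iii)] $1-\tilde p(\xi)=|1-\E e^{i\xi\Lambda}|^2$ (the Wiener--Hopf factorization).
\end{itemize}

We first check that $k_2$ and $k_3$ are the second and third cumulants of $Y$. The function $f(\xi)=\E e^{i\xi Y}=(\E e^{i\xi\Lambda}-1)/(i\xi\E\Lambda)$ satisfies $|f|^2=\chi$ by (iii). Comparing the terms in $\xi^2$ gives ${\rm Var}\,Y=k_2$. On the closed upper half plane $f$ is analytic and has no zeros, and $\log f=O(\log|\xi|)$ at infinity. So $(\log f-im_1\xi+k_2\xi^2/2)/\xi^4$ is $O(|\xi|^{-2})$ there. Its only singularity is at most a simple pole at $0$, with residue $-i/6$ times the third cumulant. Its principal value integral over $\mathbb R$ is $\pi i$ times this residue, and taking real parts gives $k_3=m_3-3m_1m_2+2m_1^3$.

Now consider $m_j+\delta_j(R-x)+\delta_j(R+x)$. This function of $x$ is harmonic for the walk on $[-R,R]$, and by (i) it equals $(|x|-R)^j+O(e^{-cR})$ outside. By optional stopping it equals $\E_x(|W_\tau|-R)^j+O(e^{-cR})$ inside. Wald's identity reads $4\kappa\rho_R(x)=\E_xW_\tau^2-x^2$, so for $|x|\le R$
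\begin{equation}
4\kappa\rho_R(x)=B-x^2+\delta(R-x)+\delta(R+x)+O(e^{-cR}),
\label{profile}
\end{equation}
where $\delta=2R\delta_1+\delta_2$, $\bar R=R+m_1$ and $B=\bar R^2+k_2$. For large $R$ it follows that on $(-R,R)$
\begin{equation}
\rho_R(x)\asymp R(1+R-|x|),\qquad|\rho_R'(x)|\le CR.
\label{size}
\end{equation}
Indeed $0\le4\kappa\rho_R-(R^2-x^2)_+\le CR$. Inserting this in the right side of Eq.~(\ref{step}) gives $\rho_R\ge cR$, and also the bound on the derivative, since $p'\in L^1$.

By (ii), $\E\delta_j(s-Y)=0$ for $s\ge0$. Integrating over $s$ gives $\int_0^\infty\delta_j=m_1m_j-m_{j+1}/(j+1)$. The mass $n(R)=\int\rho_R$ and the constant $\lambda(R)=K*\rho_R(0)$ now follow from Eq.~(\ref{profile}). Up to errors $O(e^{-cR})$,
\begin{align}
4\kappa\,n(R)&=2RB-\tfrac23R^3+4R\big(m_1^2-\tfrac12m_2\big)+2\big(m_1m_2-\tfrac13m_3\big)=\tfrac43\bar R^3-\tfrac23k_3,\label{mass}\\
\lambda(R)&=\frac1{4\kappa}\int K(x)(B-x^2)\,dx=\tfrac12(\bar R^2-k_2).\label{lambda}
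\end{align}
In terms of $L=(3\kappa n)^{1/3}$, this says $\bar R^2=L^2+k_3/(3L)+O(L^{-4})$.

Let ${\cal E}_\omega(\rho)=\frac\omega2\int x^2\rho+\frac12\int\rho\,K*\rho$. Since $K$ is positive definite,
\[
{\cal E}_1(\rho_{R'})-{\cal E}_1(\rho_R)\ge\int U_R\,(\rho_{R'}-\rho_R)\ge\lambda(R)\,[n(R')-n(R)].
\]
The mass increases continuously from $0$ to $\infty$ with $R$. So ${\cal E}_1(\rho_R)$ is a convex function of $n$ with subgradient $\lambda$. Integrating $\lambda=L^2/2-k_2/2+k_3/(6L)+O(n^{-4/3})$ we obtain
\begin{equation}
{\cal E}_1(\rho_R)=n\left[\frac3{10}L^2-\frac{k_2}2+\frac{k_3}{4L}\right]+O(1).
\label{energy}
\end{equation}

From now on $R$ is fixed by $n(R)=S/\omega$, and $\rho=\omega\rho_R$. Thus $\rho$ has mass $S$, ${\cal E}_\omega(\rho)=\omega^2{\cal E}_1(\rho_R)$, $L=(3\kappa S/\omega)^{1/3}$ and $R=L+O(1)\asymp S^{1/3}$.

We also need the entropy of $\rho$. The parabola $\rho_0=\omega(B-x^2)_+/(4\kappa)$ has mass $S_0=S(B/L^2)^{3/2}=S+\frac32k_2S/L^2+O(1)$. Since $\frac34\int_{-1}^1(1-s^2)\log(1-s^2)\,ds=2\log2-\frac53$, we have $\int\rho_0\log(\alpha\rho_0)=S_0[\log(\alpha\omega B/\kappa)-\frac53]$. On $[-R,R]$ the functions $\rho/R$ and $\rho_0/R$ are both of order $1+R-|x|$, and they differ by $O(e^{-c(R-|x|)})$. Outside, $\rho_0/R$ is bounded and is supported on a set of bounded length. Hence $\int\rho\log(\rho/R)=\int\rho_0\log(\rho_0/R)+O(R)$, that is
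\begin{equation}
\int\rho\log(\alpha\rho)=\int\rho_0\log(\alpha\rho_0)-(S_0-S)\log R+O(R)
=S\left[\log\frac{\alpha\omega L^2}\kappa-\frac53\right]+\frac{k_2S}{2L^2}\log S+O(R).
\label{entropy}
\end{equation}

\subsection{An approximate minimum}

Let $M(y)=\int_{-\infty}^y\rho$, and define $x_1<\dots<x_S$ by $M(x_a)=a-\frac12$. The discrepancy $\Xi(y)=\#\{a:x_a\le y\}-M(y)$ vanishes outside $[-R,R]$ and satisfies $|\Xi|\le\frac12$ and $\Xi(x_a\pm0)=\pm\frac12$. It is a periodic function of $M(y)$ with mean zero, so $\Xi=(\Pi\circ M)'/\rho$ on $(-R,R)$ for a bounded function $\Pi$. Integrating by parts and using Eq.~(\ref{size}), its primitive $\Xi_1(y)=\int_{-\infty}^y\Xi$ obeys
\[
|\Xi_1|\le\frac CR+C\int_{-R}^R\frac{|\rho'|}{\rho^2}\le\frac CR.
\]

The measure with a unit atom at each $x_a$ is $\rho\,dy+d\Xi$, and its energy ${\cal E}_\omega$ is $F(x)+\frac S2\log2$. When we expand it around $\rho$, the linear term vanishes because $U_R$ is constant on $[-R,R]$. By Eq.~(\ref{Kpp}) the quadratic term is $\frac\alpha2\int\Xi\,(\Xi-p*\Xi)=O(R)$. So
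\begin{equation}
F(x)={\cal E}_\omega(\rho)-\frac S2\log2+O(R).
\label{Fx}
\end{equation}
Likewise $U_R'(x_a)=0$ gives $\partial_aF(x)=\int_{y\ne x_a}K'(x_a-y)\,d\Xi(y)$. We integrate by parts on each side of $x_a$. The two boundary terms cancel, and what remains is $\alpha\,p*\Xi(x_a)=\alpha\,p'*\Xi_1(x_a)=O(1/R)$. Therefore
\begin{equation}
|\nabla F(x)|^2=O(S/R^2)=O(R).
\label{grad}
\end{equation}

For a vector $y$ write $y_{ab}=y_b-y_a$, and put $w_{ab}=V''(|x_{ab}|)$ and $\rho_a=\rho(x_a)$. The Hessian $A$ of $F$ at $x$ is given by $y\cdot Ay=\omega|y|^2+\sum_{a<b}w_{ab}y_{ab}^2$. By Eq.~(\ref{step}) its diagonal entries are
\begin{equation}
A_{aa}=\omega+\alpha\,p*\rho(x_a)+\alpha\,p'*\Xi(x_a)-V''(0)=\alpha\rho_a+O(1).
\label{diag}
\end{equation}

Cut $[-R,R]$ into $\lceil2R\rceil$ equal cells, and let $n_j$ be the number of points $x_a$ in cell $j$. By Eq.~(\ref{size}), $n_j\asymp\rho$ throughout that cell. Consequently
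\begin{equation}
\frac{n_j}{n_k}\le C(1+|j-k|),\qquad\sum_j\frac1{n_j^2}\le\frac C{R^2},\qquad\sum_be^{-|x_{ab}|}\le C\rho_a,\qquad\sum_a\frac1{\rho_a}\le CR.
\label{sums}
\end{equation}
Let $\bar y_j$ be the average of $y$ over cell $j$. Keeping only the pairs in equal or adjacent cells, for which $w_{ab}\ge c$, we get
\begin{equation}
y\cdot Ay\ge c\sum_jn_j\sum_{a\in j}(y_a-\bar y_j)^2+c\sum_jn_jn_{j+1}(\bar y_{j+1}-\bar y_j)^2.
\label{poincare}
\end{equation}

\begin{lemma}
\label{det}
$\log\det A=\int\rho\log(\alpha\rho)+O(R)$.
\end{lemma}

\begin{proof}
By Eqs.~(\ref{diag}) and (\ref{sums}), $\sum_a\log A_{aa}=\sum_a\log(\alpha\rho_a)+O(R)$. The last sum differs from $\int\rho\log(\alpha\rho)$ by $-\int\Xi\rho'/\rho=O(\log R)$. It remains to prove $\sum_k\log\sigma_k=O(R)$, where $\sigma_k$ are the eigenvalues of the matrix $A_{ab}/\sqrt{A_{aa}A_{bb}}$. They lie in $[cR^{-2},2]$, and
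\[
\sum_k(1-\sigma_k)=0,\qquad\sum_k(1-\sigma_k)^2=\sum_{a\ne b}\frac{w_{ab}^2}{A_{aa}A_{bb}}\le\sum_{a\ne b}\frac{w_{ab}^2}{A_{aa}^2}\le CR.
\]
So the eigenvalues above any fixed positive constant contribute $O(R)$ to $\sum_k(\log\sigma_k+1-\sigma_k)$.

To count the small eigenvalues, group the cells into runs of $\ell$ consecutive ones, the last run possibly being shorter. Require $\bar y_j=0$ in the first cell of each run. For any cell $j$, Cauchy--Schwarz and Eq.~(\ref{sums}) give $n_j^2\bar y_j^2\le C\ell^3\sum_in_in_{i+1}(\bar y_{i+1}-\bar y_i)^2$, with $i$ ranging over the run of $j$. By Eq.~(\ref{poincare}), $\sum_aA_{aa}y_a^2\le C\ell^4\,y\cdot Ay$ on this subspace, which has codimension at most $CR/\ell+1$. Hence at most $CR/\ell+1$ eigenvalues are below $c\ell^{-4}$. Taking $\ell=2^i$, the eigenvalues below $c$ contribute in absolute value at most $C\sum_{i\le C\log R}(R2^{-i}+1)=O(R)$.
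\end{proof}

\subsection{Fluctuations}

Although the dimension of the integral in Eq.~(\ref{Q}) grows with $S$, the Gaussian approximation around $x$ is accurate to the order we need.

\begin{lemma}
\label{laplace}
$\log\int e^{-F}=-F(x)+\frac S2\log2\pi-\frac12\log\det A+O(R)$.
\end{lemma}

\begin{proof}
Let $\eta$ be a centered Gaussian vector with covariance $A^{-1}$, and write
\[
G(y)=F(x+y)-F(x)=\nabla F(x)\cdot y+\frac\omega2|y|^2+\sum_{a<b}D_{ab}(y_{ab}),
\]
where $D_{ab}(s)=V(x_{ab}+s)-V(x_{ab})-V'(x_{ab})s$. We must show that $\Theta=\log\E\exp[\frac12\eta\cdot A\eta-G(\eta)]$ is $O(R)$.

We have $\E\eta_{ab}^2=\sup_yy_{ab}^2/(y\cdot Ay)$. Write $y_{ab}$ as a telescoping sum through the cell averages, and use Cauchy--Schwarz with Eqs.~(\ref{sums}) and (\ref{poincare}). This gives $\E\eta_{ab}^2\le C(\rho_a^{-1}+\rho_b^{-1}+R^{-2})\le C(\rho_a^{-1}+\rho_b^{-1})\le C/R$. Hence
\begin{equation}
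\sum_{a<b}e^{-x_{ab}}\,\E\big[e^{|\eta_{ab}|}\eta_{ab}^4\big]\le C\sum_a\rho_a^{-2}\sum_be^{-|x_{ab}|}\le CR.
\label{quartic}
\end{equation}
By Eq.~(\ref{V1}),
\begin{equation}
D_{ab}(s)=\tfrac12w_{ab}s^2+\tfrac16V'''(x_{ab})s^3+O\big(e^{-x_{ab}+|s|}s^4\big).
\label{taylor}
\end{equation}
Odd functions of $\eta$ have mean zero, so Jensen's inequality gives $\Theta\ge-CR$.

For the upper bound we use Talagrand's inequality \cite{Talagrand}: a random vector $y$ can be coupled with $\eta$ so that $\frac12\E(y-\eta)\cdot A(y-\eta)$ is at most the relative entropy of the law of $y$ with respect to that of $\eta$. Let $y$ have density proportional to $e^{-G}$. The relative entropy is then $\E[\frac12y\cdot Ay-G(y)]-\Theta$. As $\E\,\eta\cdot A\eta=S$, we find
\begin{equation}
\Theta\le\E\sup_{y\in\mathbb R^S}\,[A\eta\cdot y-G(y)]-\frac S2.
\label{dual}
\end{equation}

We bound the supremum pair by pair. Fix $a<b$, put $l=1/(1+x_{ab})$, and let $|t|\le c_*l$ for a small constant $c_*$. By Eq.~(\ref{V2}), the concave function $\phi(s)=w_{ab}ts-D_{ab}(s)$ has $|\phi'(t)|\le Cw_{ab}t^2/l$, and $\phi''\le-cw_{ab}$ on $[t-l/2,t+l/2]$. For $c_*$ small enough its maximum lies in this interval, and exceeds $\phi(t)$ by at most $Cw_{ab}t^4/l^2$. With Eq.~(\ref{taylor}) and the Gaussian decay of $V''$, this yields
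\begin{equation}
\sup_s\,[w_{ab}ts-D_{ab}(s)]\le\tfrac12w_{ab}t^2-\tfrac16V'''(x_{ab})t^3+Ce^{-x_{ab}}t^4.
\label{pair}
\end{equation}

Let $t_{ab}=\eta_{ab}$ if $|\eta_{ab}|\le c_*/(1+x_{ab})$, and $t_{ab}=0$ otherwise. Define the vector $r$ by $r\cdot y=\sum_{a<b}w_{ab}(\eta_{ab}-t_{ab})y_{ab}$. For every $k$ we have $|\eta_{ab}-t_{ab}|\le C_k(1+x_{ab})^{k-1}|\eta_{ab}|^k$, so $\E|r|^2$ decays faster than any power of $R$. Since $A\eta\cdot y=(\omega\eta+r)\cdot y+\sum_{a<b}w_{ab}t_{ab}y_{ab}$, the supremum in Eq.~(\ref{dual}) is at most
\[
\frac{|\omega\eta+r-\nabla F(x)|^2}{2\omega}+\sum_{a<b}\sup_s\,[w_{ab}t_{ab}s-D_{ab}(s)].
\]
The quantities $\eta$, $r$ and $t_{ab}^3$ are odd in $\eta$. By Eqs.~(\ref{grad}), (\ref{quartic}) and (\ref{pair}), the mean of the last expression is at most $\frac12\E\,\eta\cdot A\eta+CR=S/2+CR$. Thus $\Theta\le CR$.
\end{proof}

We now insert the two lemmas and Eqs.~(\ref{energy})--(\ref{Fx}) in Eq.~(\ref{Q}). With Stirling's formula,
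\[
\log Q_S(\omega)=-\omega S\left[\frac3{10}L^2-\frac{k_2}2+\frac{k_3}{4L}\right]
+S\left[\log\frac SL+\frac12\log\frac{2\kappa}\alpha-\frac16\right]-\frac{k_2S}{4L^2}\log S+O(R).
\]
Substituting $L=(3\kappa S/\omega)^{1/3}$ and $\alpha=\sqrt{8/\pi}$ gives Eq.~(\ref{expansion}). This proves Theorem~\ref{main}.

\section{Interacting voters}
\label{iv}

In the model of Ref.~\cite{RM}, agent $i$ has the random ranking $\D_i$ but casts a vote $\vv_i$, which is an antisymmetric matrix of signs. In the \emph{constrained} case $\vv_i\in{\cal R}$, while in the \emph{unconstrained} case it is arbitrary. Fix $\beta>0$ and $0\le\e\le1$, and set
\[
h=\beta(1-\e),\qquad g=\beta\e,\qquad\hat m=\frac1N\sum_i\vv_i,\qquad\hat z=\sqrt N\,\hat m.
\]
Note that $\e<2/3$ means $g<2h$. Given the rankings, the votes have the Gibbs weight
\begin{equation}
\exp\Big[h\sum_i\D_i\cdot\vv_i+\frac g2|\hat z|^2\Big].
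\label{gibbs}
\end{equation}
We denote by $P_{\beta,\e}(S)$ the limit as $N\to\infty$ of the probability, averaged over the rankings, that the signs of $\hat m$ form a ranking. The existence of this limit is part of each statement about it. Constants may from now on depend on $\beta$ and $\e$.

The measure (\ref{gibbs}) is a product measure tilted by $e^{g|\hat z|^2/2}$. Its factors are the laws $\mu(\vv|\D)\propto e^{h\D\cdot\vv}$, whose averages we write $\avg{\cdot}_\Delta$. In the constrained case $\mu(\vv|\D)=q^d/Z_S$ is the Mallows law \cite{Mallows}. Here $q=e^{-2h}$ and $d$ is the number of \emph{inversions}, the pairs on which $\vv$ and $\D$ differ. We record three of its properties for $h>0$, the first two being classical.

First, take a block of alternatives which are consecutive in $\D$. Permuting them among the places they occupy in $\vv$ changes $d$ only through the inversions inside the block. So the orders induced by $\vv$ on disjoint blocks are independent, and each follows the Mallows law.

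Second, in a block of length $k+1$ the first element takes part in $j$ inversions with probability proportional to $q^j$, $0\le j\le k$. The mean of $j$ is $(e_1-e_{k+1})/2$, where $e_k=2k/(e^{2hk}-1)$. Taking differences in $k$, two alternatives which are $k$ places apart in $\D$ satisfy
\begin{equation}
\avg{v^{ab}}_\Delta=(1-s_k)\Delta^{ab},\qquad s_k=e_k-e_{k+1}.
\label{marg}
\end{equation}

Third, let $d_\Omega$ be the number of inversions which involve a member of a fixed set $\Omega$ of alternatives. Then for $0<\theta<2h$
\begin{equation}
\avg{e^{\theta d_\Omega}}_\Delta\le\left(\frac{1+qe^\theta}{1-qe^\theta}\right)^{|\Omega|}.
\label{insert}
\end{equation}
To see this, build $\vv$ by ordering the complement of $\Omega$ and then inserting the members of $\Omega$ one by one. Suppose that the new element has $j_0$ of the present ones above it in $\D$. Inserting it below exactly $j$ of them creates at least $|j-j_0|$ inversions. Each insertion therefore multiplies the total weight by at most $\sum_{j\in\mathbb Z}(qe^\theta)^{|j|}$. The complement has total weight $Z_{S-|\Omega|}\le Z_S$, and Eq.~(\ref{insert}) follows.

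\section{Statistical mechanics of interacting voters}

Let ${\cal P}$ be the set of joint laws $\nu$ of $(\D,\vv)$ under which $\D$ is uniform, and let $\mu\in{\cal P}$ be the one with conditional law $\mu(\vv|\D)$. Write $\hat m(\nu)=\E_\nu\vv$, and let $I(\nu)$ be the relative entropy of $\nu$ with respect to $\mu$. We shall use the Gibbs variational principle, both as the inequality $\E_\nu f\le I(\nu)+\log\E_\mu e^f$ and in the form
\begin{equation}
\psi(\hat t):=\E\log\avg{e^{\hat t\cdot\vv}}_\Delta=\max_{\nu\in{\cal P}}\,[\hat t\cdot\hat m(\nu)-I(\nu)].
\label{psi}
\end{equation}

The configurations in which the pairs $(\D_i,\vv_i)$ have a given empirical law $\nu$ carry total weight $\exp[N{\cal F}(\nu)+O(\log N)]$, where
\[
{\cal F}(\nu)=\frac g2|\hat m(\nu)|^2+h\,\E_\nu[\D\cdot\vv]+\Ent_\nu(\vv|\D)
\]
and $\Ent$ is Shannon entropy. There are polynomially many empirical laws, ${\cal F}$ is continuous, and the empirical law of the $\D_i$ tends to the uniform one. Hence, as $N\to\infty$, the empirical law approaches in probability the set of maximizers of ${\cal F}$ on ${\cal P}$. We call these the \emph{equilibrium states}.

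On ${\cal P}$ we have ${\cal F}=\frac g2|\hat m|^2-I$ up to a constant. We say that the population is \emph{strictly paramagnetic} if
\begin{equation}
\psi(\hat t)\le\frac{|\hat t|^2}{2\theta}\quad\hbox{for all }\hat t,\hbox{ with some }\theta>g.
\label{para}
\end{equation}
By Eq.~(\ref{psi}) this is the same as $I\ge\frac\theta2|\hat m|^2$ on ${\cal P}$. In that case $\mu$, which has $\hat m=0$, is the only equilibrium state.

\subsection{Constrained case}

Linear stability of $\hat m=0$ would not exclude a first order transition, so we need a global bound.

\begin{theorem}
\label{thpara}
Let votes be transitive and fix $0<\theta<2h$. For all $S$ large enough, depending on $h$ and $\theta$, every $\nu\in{\cal P}$ satisfies $I(\nu)\ge\frac\theta2|\hat m(\nu)|^2$. In particular, for fixed $\beta>0$ and $\e<2/3$, the population is strictly paramagnetic for all large $S$.
\end{theorem}

\begin{proof}
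Let $\ell=\lfloor S^{1/4}\rfloor$. Call a pair \emph{near} if its places in $\D$ differ by at most $\ell$, and \emph{far} otherwise. Split $\vv-\D=\hat X+\hat Y$ into near and far entries. Then $\hat m(\nu)=\E_\nu\hat X+\E_\nu\hat Y$, and $\E_\mu\hat X=\E_\mu\hat Y=0$ by relabelling. We write $I=I(\nu)$. All estimates below are uniform in $\nu$.

\emph{Near pairs.} Fix $\D$, and let $I_\Delta$ be the relative entropy of the conditional laws, so that $\E I_\Delta=I$. Cut $\D$ into blocks of length at most $2\ell$ in two ways, at the even and at the odd multiples of $\ell$. Each near pair lies within a block of one of these partitions, and we split $\hat X=\hat X'+\hat X''$ accordingly. Under $\mu(\cdot|\D)$, the variable $\hat t\cdot\hat X'$ is a sum of independent block terms. A block contains at most $2\ell^2$ pairs, so the squared range of its term is at most $8\ell^2$ times the sum of $(t^{ab})^2$ over the block. Hoeffding's lemma and the Gibbs inequality give
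\[
\hat t\cdot\big(\E_\nu[\hat X'|\D]-\E_\mu[\hat X'|\D]\big)\le I_\Delta+\ell^2|\hat t|^2,
\]
and the same holds for $\hat X''$. Optimizing over $\hat t$, we get $|\E_\nu[\hat X|\D]-\E_\mu[\hat X|\D]|^2\le16\ell^2I_\Delta$. A given pair is near with probability at most $2\ell/(S-1)$. Averaging over $\D$, with Cauchy--Schwarz in each entry,
\begin{equation}
|\E_\nu\hat X|^2\le\frac{32\ell^3}{S-1}I=o(1)I,\qquad\max_{a,b}|\E_\nu X^{ab}|\le\frac{4\ell}{S-1}.
\label{near}
\end{equation}

\emph{Far pairs.} Let $T$ be the number of far inversions, and let $\Omega_*$ be the set of alternatives which take part in more than $\ell/2$ inversions. If a far pair is inverted, each alternative lying between its members in $\D$ is inverted with one of them, so one of them belongs to $\Omega_*$. Hence $T\le d_{\Omega_*}$. Also $d_{\Omega_*}\ge\ell|\Omega_*|/4$. For $\theta<\theta_1<\theta_2<2h$, Eq.~(\ref{insert}) therefore gives
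\[
\E_\mu e^{\theta_1T}\le\sum_\Omega e^{-(\theta_2-\theta_1)\ell|\Omega|/4}\,\E_\mu e^{\theta_2d_\Omega}\le(1+Ce^{-c\ell})^S.
\]
By the Gibbs inequality, $\theta_1\E_\nu T\le I+o(S^{-3})$. This applies in particular to $\nu=\mu$.

Suppose that $I\ge S^{-3}$. Since $|m^{ab}|\le1$, Eq.~(\ref{near}) gives $|\E_\nu Y^{ab}|\le1+o(1)$. So
\[
|\E_\nu\hat Y|^2\le[1+o(1)]\,2\E_\nu T\le[1+o(1)]\,2I/\theta_1.
\]
Suppose instead that $I<S^{-3}$. Then the event $T>0$ has probability $O(S^{-3})$ under both $\nu$ and $\mu$. By Cauchy--Schwarz and the bound $\sum(\sqrt\nu-\sqrt\mu)^2\le I$,
\[
|\E_\nu Y^{ab}|\le2\sum_{T>0}|\nu-\mu|\le C\sqrt{IS^{-3}},
\]
and $|\E_\nu\hat Y|^2\le CI/S$. In both cases Eq.~(\ref{near}) yields $|\hat m(\nu)|\le[\sqrt{2/\theta_1}+o(1)]\sqrt I$, which proves the claim.
\end{proof}

On the other side of $\e=2/3$, the disagreement about any one alternative stays bounded as $S$ grows.

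\begin{theorem}
\label{thferro}
Let votes be transitive, $\beta>0$ and $\e>2/3$, and put $\lambda=\beta(3\e-2)/4$. For every $S$, every equilibrium state and every alternative $a$,
\[
\sum_{b\ne a}\big(1-|m^{ab}|\big)\le\frac{\log\coth\lambda}\lambda.
\]
\end{theorem}

\begin{proof}
Call the left side $\Upsilon_a$. We compare the equilibrium state with the law obtained from it by moving $a$ to the top of every vote. The new state has $m^{ab}=1$ and $\E[\Delta^{ab}v^{ab}]=0$ for all $b\ne a$, and the other pairs are unaffected. In the old state, $|m^{ab}|=|\E(v^{ab}-\Delta^{ab})|\le1-\E[\Delta^{ab}v^{ab}]$. The first two terms of ${\cal F}$ thus increase by at least
\[
\sum_{b\ne a}\Big[\frac g2\big(1-|m^{ab}|^2\big)-h\big(1-|m^{ab}|\big)\Big]\ge\Big(\frac g2-h\Big)\Upsilon_a=2\lambda\Upsilon_a.
\]
The old vote is determined by the new one and by the number $j$ of alternatives that were above $a$. So the entropy decreases by at most $\Ent(j)$. With $j_0=\#\{b:m^{ab}<0\}$ we have $\E|j-j_0|\le\Upsilon_a/2$, and hence
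\[
\Ent(j)\le2\lambda\,\E|j-j_0|+\log\sum_{k\in\mathbb Z}e^{-2\lambda|k|}\le\lambda\Upsilon_a+\log\coth\lambda.
\]
As ${\cal F}$ cannot increase, $\lambda\Upsilon_a\le\log\coth\lambda$.
\end{proof}

Thus, at any fixed temperature and for large $S$, the average of $|m^{ab}|$ over pairs is $0$ when $\e<2/3$ and $1-O(1/S)$ when $\e>2/3$.

\subsection{Unconstrained case}

Here the entries of $\vv$ are independent under $\mu(\cdot|\D)$, with means $\Delta^{ab}\tanh h$. Using $\cosh(t+h)\cosh(t-h)=\cosh^2h+\sinh^2t$, we get $\psi(\hat t)=\frac12\sum_{a<b}\log(1+\sinh^2t^{ab}/\cosh^2h)$. The population is therefore strictly paramagnetic exactly when
\begin{equation}
g\,\sup_{t\ne0}\frac1{t^2}\log\left(1+\frac{\sinh^2t}{\cosh^2h}\right)<1.
\label{unc}
\end{equation}
This condition does not involve $S$, in agreement with Ref.~\cite{RM}. It holds, for example, whenever $\beta\e<1$.

\section{$P(S)$ with interacting voters}

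Let ${\cal J}$ be the covariance of $\vv$ under $\mu(\cdot|\D)$, averaged over $\D$, and let ${\cal C}$ be the covariance of $\avg{\vv}_\Delta$. The following Gaussian law was derived formally in Ref.~\cite{RM}. For $S=2$ such limit theorems go back to Ref.~\cite{AP}.

\begin{lemma}
\label{clt}
Fix $S$, and suppose that the population, constrained or not, is strictly paramagnetic. As $N\to\infty$, the law of $\hat z$, averaged over the rankings, tends to the centered Gaussian law with covariance
\begin{equation}
\Sigma={\cal J}(1-g{\cal J})^{-1}+(1-g{\cal J})^{-1}{\cal C}\,(1-g{\cal J})^{-1}.
\label{Sigma}
\end{equation}
\end{lemma}

\begin{proof}
The matrix ${\cal J}$ is the Hessian of $\psi$ at $0$, so ${\cal J}\le1/\theta$ by Eq.~(\ref{para}). Let $\pi_N$ be $\sqrt N$ times the difference between the empirical law of the $\D_i$ and the uniform law. It converges in distribution, and the conditional law of $\hat z$ depends on the rankings only through it. By Skorokhod's representation we may assume that $\pi_N$ converges almost surely.

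Under the product measure $\prod_i\mu(\vv_i|\D_i)$, the mean of $\hat z$ is linear in $\pi_N$. It tends to a limit $\hat y$, which is centered Gaussian with covariance ${\cal C}$. Given the rankings, the central limit theorem shows that $\hat z$ tends to a Gaussian with mean $\hat y$ and covariance ${\cal J}$. Under the same measure
\[
\log\avg{e^{\hat t\cdot\hat z}}\le N\psi(\hat t/\sqrt N)+S\|\pi_N\|_1|\hat t|\le\frac{|\hat t|^2}{2\theta}+S\|\pi_N\|_1|\hat t|.
\]
Integrating over a Gaussian $\hat t$ with independent entries of variance $g'\in(g,\theta)$ shows that $\avg{e^{g'|\hat z|^2/2}}$ stays bounded. The tilt $e^{g|\hat z|^2/2}$ is therefore uniformly integrable and passes to the limit. The tilted Gaussian has mean $(1-g{\cal J})^{-1}\hat y$ and covariance ${\cal J}(1-g{\cal J})^{-1}$. Averaging over $\hat y$ gives Eq.~(\ref{Sigma}).
\end{proof}

In this situation, provided $\Sigma_\parallel>\Sigma_\perp>0$, we have $P_{\beta,\e}(S)=Q_S(\omega)$ with $\omega$ given by Eq.~(\ref{omega}). It remains to find $\omega$.

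\subsection{Constrained case}

With $e_k=2k/(e^{2hk}-1)$ as in Section~\ref{iv}, define
\[
\Gamma(h)=\sum_{k\ge1}\big[(e_k-e_{k+1})^2+2e_{k+1}\big]>0.
\]

\begin{theorem}
\label{thcon}
Let votes be transitive, and fix $\beta>0$ and $\e$.

(a) If $0\le\e<2/3$, then as $S\to\infty$
\[
P_{\beta,\e}(S)=P(S)\exp\big[\gamma S^{2/3}+O(1)\big],\qquad\gamma=\tfrac43c_0\,\beta\e\,\Gamma\big(\beta(1-\e)\big).
\]

(b) If $\beta(3\e-2)\ge\log9$, then $P_{\beta,\e}(S)=1$ for every $S$.
\end{theorem}

\begin{proof}
(a) By Theorem~\ref{thpara}, Lemma~\ref{clt} applies for large $S$. The numbers $s_k$ of Eq.~(\ref{marg}) decay exponentially, so
\[
{\cal J}_0=\binom S2^{-1}\sum_{k<S}(S-k)\big[1-(1-s_k)^2\big]=O(1/S).
\]
To find ${\cal J}_1$ we use the identity $v^{ab}v^{ac}+v^{ba}v^{bc}+v^{ca}v^{cb}=1$, which holds for every transitive vote. Take a triple whose successive gaps in $\D$ are $k$ and $l$. By Eq.~(\ref{marg}), the three corresponding covariances add up to
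\[
T_{kl}=1+(1-s_k)(1-s_l)-(1-s_{k+l})(2-s_k-s_l)=s_ks_l+s_{k+l}(2-s_k-s_l).
\]
This decays exponentially in $k+l$. Its sum over $k,l\ge1$ is $e_1^2+2\sum_k(1-s_k)e_{k+1}$, which equals $\Gamma$ because $e_1^2=\sum_k(s_k^2+2s_ke_{k+1})$. Therefore
\[
{\cal J}_1=\frac1{3\binom S3}\sum_{k,l\ge1}(S-k-l)_+T_{kl}=\frac{2\Gamma}{S^2}+O(S^{-3}).
\]
By Eq.~(\ref{eig}), both eigenvalues of ${\cal J}$ are $O(1/S)$, and ${\cal J}_\parallel-{\cal J}_\perp=2\Gamma/S+O(S^{-2})$.

Under $\mu$ the vote is a uniform ranking, so ${\cal J}+{\cal C}={\cal G}^{-1}$. These matrices commute, and Eq.~(\ref{Sigma}) becomes $\Sigma=({\cal G}^{-1}-g{\cal J}^2)(1-g{\cal J})^{-2}$. Hence
\begin{equation}
\frac{\Sigma_\parallel}{\Sigma_\perp}=(S+1)\left[1+\frac{4g\Gamma}S+O(S^{-2})\right],\qquad\omega=1-\frac{4g\Gamma}S+O(S^{-2}).
\label{shift}
\end{equation}

It remains to estimate the derivative of $\log Q_S$ near $\omega=1$. The function $\log\int e^{-F}$ is convex in $\omega$. By Theorem~\ref{main}, on $[\frac12,2]$ it lies within $O(S^{1/3})$ of a smooth function with first derivative $-\frac13c_0\omega^{-2/3}S^{5/3}+O(S)$ and second derivative $O(S^{5/3})$. The derivative of a convex function lies between its left and right difference quotients. Taking these with step $S^{-2/3}$, we get, uniformly near $\omega=1$,
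\[
\frac d{d\omega}\log Q_S(\omega)=-\tfrac13c_0\omega^{-2/3}S^{5/3}+O(S).
\]
Integrating from $1$ to the value in Eq.~(\ref{shift}) gives $\log[P_{\beta,\e}(S)/P(S)]=\frac43c_0g\Gamma S^{2/3}+O(1)$.

(b) Here $\lambda\ge\frac12\log3$, so $\coth\lambda\le2$, and the bound of Theorem~\ref{thferro} is at most $2\log2/\log3<4/3$. With probability tending to one as $N\to\infty$, the actual majority matrix thus satisfies $\Upsilon_a=\sum_{b\ne a}(1-|m^{ab}|)<4/3$ for all $a$. An intransitive majority contains a triple with $m^{ab},m^{bc},m^{ca}>0$. The votes are transitive, so $m^{ab}+m^{bc}+m^{ca}\le1$. This forces $\Upsilon_a+\Upsilon_b+\Upsilon_c\ge2(3-1)=4$, a contradiction.
\end{proof}

\subsection{Unconstrained case}

Now ${\cal J}$ is the identity divided by $\cosh^2h$, and ${\cal C}=\tanh^2h\;{\cal G}^{-1}$. Under condition (\ref{unc}) the number $f=1-g/\cosh^2h$ is positive, and Lemma~\ref{clt} gives
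\[
\Sigma_\perp=\frac1{f\cosh^2h}+\frac{\tanh^2h}{3f^2},\qquad\Sigma_\parallel-\Sigma_\perp=\frac{S\tanh^2h}{3f^2}.
\]
The resulting $\omega$ does not depend on $S$, and Theorem~\ref{main} applies directly.

\begin{theorem}
Let votes be unconstrained, and fix $\beta>0$ and $\e<1$ satisfying Eq.~(\ref{unc}). Then $P_{\beta,\e}(S)=Q_S(\omega)$ with $\omega=1+3f/\sinh^2h$, and $\log P_{\beta,\e}(S)$ has the expansion (\ref{expansion}) with this $\omega$.
\end{theorem}

Since $\omega>1$, the ratio $P_{\beta,\e}(S)/P(S)$ is $\exp[-c_0(\omega^{1/3}-1)S^{5/3}+O(S)]$. This quantifies the loss seen in the simulations of Ref.~\cite{RM} when individual transitivity is dropped.

\section{Conclusions}

For an infinite population of independent uniformly random voters, we have determined $\log P(S)$ up to $O(S^{1/3})$. The leading term is the energy of a gas of scores with a parabolic density. The corrections come from the ordering and the fluctuations of the scores, from the range of their interaction, and from the edges of the parabola.

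For conformist voters with transitive votes, at fixed temperature, the growth of the polarized region with $S$ reported in Ref.~\cite{RM} has $\e=2/3$ as its limiting boundary. For $0<\e<2/3$ conformism raises the probability of a transitive majority by a diverging factor, which we have found up to a multiplicative constant. This factor is nevertheless too small to affect the first three terms of $\log P(S)$.

All our results take $N\to\infty$ before $S\to\infty$, and for transitive votes we have not treated the line $\e=2/3$. For $0<\beta(3\e-2)<\log9$ we have proved polarization at large $S$, but not that the majority is exactly transitive, as Ref.~\cite{RM} predicts. That would require control of the pairs with small $|m^{ab}|$, of which Theorem~\ref{thferro} allows a bounded number for each alternative.

\end{document}
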